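# Graph Partition by Soft Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven methods for graph partition rely on local guesses of whether two adjacent vertices belong to the same region. We ask when guesses barely better than chance suffice to solve the global problem. Our algorithm replaces the Swendsen-Wang bond, which contracts an edge completely, by a small linear contraction or expansion along the edge. It reads one guess per edge and runs in polynomial time.

Suppose that the guesses have independent errors, a known false-merge rate and advantage γ. Suppose also that the graph has m edges and edge connectivity at least a constant times log m/(εγ)². With high probability, the algorithm returns an over-segmentation that contains every true boundary edge and has at most 1+ε times the true boundary length. The number, sizes and shapes of the regions are arbitrary.

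On such graphs, guesses about an optimal solution give (1+ε)-approximations for Potts segmentation, multiway cut, multicut, minimum bisection and two-way normalized cut. We prove that connectivity of order log m/γ² is necessary.

## 1. Introduction

Segmentation and grouping ask for a partition of a graph into an unknown number of regions. The Swendsen-Wang Cuts of Barbu and Zhu [5] attack this problem with a trained probability on each edge. Edges are turned on with these probabilities, and the resulting components become moves of a Markov chain. The chain runs on "atomic regions" supplied by an edge detector.

Their theorems establish the stationary distribution. The benefit of the edge probabilities is shown by experiment, and a boundary lost inside an atomic region is lost for good. This leaves a basic question: how good must local edge information be for the global partition to be computable?

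Two lines of work bear on it. The first studies recovery from noisy edge labels. Logarithmic edge connectivity allows recovery by exhaustive likelihood maximization in the models of [9, 15]. Efficient methods for two labels use planarity, a spectral gap or an expander decomposition [15, 2, 16]; see also [25]. For arbitrary graphs and any number of regions, the closest result is by Makarychev, Makarychev and Vijayaraghavan [19]. They approximate the number of disagreements with the noisy labels. At constant noise this number is proportional to the size of the whole graph, so the error can far exceed the boundary being sought. Their recovery theorem requires expansion inside the regions.

The second line studies optimization with predictions. Noisy predictions improve the approximation of maximum cut and covering problems [12, 1], and edge predictions accelerate the computation of a global minimum cut [20]. Without predictions, the best known ratio for Potts labeling on general graphs is 2 [18, 7]. Multiway cut has no approximation scheme unless P = NP [13], and multicut has no constant ratio under the Unique Games Conjecture [8].

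In this paper we give a one-pass algorithm, *soft contraction*, that turns weak edge guesses into atomic regions. Our contributions are:

1. **No boundary is lost.** On every graph, with high probability no atomic region crosses a true boundary. This needs only that each boundary edge's score has nonpositive mean given the other scores (Theorem 1).

2. **Almost no boundary is added.** For calibrated scores with advantage γ, and connectivity at least a constant times log m/(εγ)², the false boundary is at most ε times the true one (Theorem 2). The approximation guarantees follow (Corollary 1).

3. **Logarithmic connectivity is needed.** Below a constant multiple of log m/γ², there are graphs on which the guesses are useless, both for recovery and for approximation (Theorem 3).

We know of no earlier polynomial-time method whose error is proportional to the true boundary, for an unknown number of regions and under a connectivity assumption alone. The results concern what edge probabilities make computable. They do not bound the mixing time of the chain in [5].

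## 2. Soft contraction: basic ideas

Take two vertices joined by c parallel edges. Each edge independently reports "same" with probability 1/2+γ if the vertices share a region, and with probability 1/2 otherwise.

A Swendsen-Wang step [23, 5] turns each edge on with a probability depending on its report. Let q be the overall chance that an edge is on when the vertices share a region. When they do not, the chance is still at least q/2. A correct merge with probability 1/2 requires cq ≥ 1/2, and then a false merge has probability at least 1−e^{−1/4}. Increasing c does not help, because a single bond decides the merge.

Instead, give the two vertices a squared distance Δ. Each edge divides Δ by 1+θZ, where θ is small and Z is its centered report. Then 1/Δ is the capital of a gambler betting on "same". Across a boundary the game is fair, so the capital is unlikely ever to become large. Inside a region it grows exponentially. This is testing by betting [21].

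In a general graph, a pair of vertices may have only one report and lie on no short cycle. To share the evidence, we embed the vertices in Euclidean space and let each edge rescale the whole space in its own direction. A Swendsen-Wang bond is the extreme case in which that direction collapses. Similar rank-one updates occur in metric learning [14].

## 3. Formulation of graph partition

### 3.1. Graph partition

Let G = (V,E) have n ≥ 2 vertices and m edges. Parallel edges are allowed and loops are not. Write ∂S for the edges leaving S ⊂ V. The graph is *c-edge-connected* if |∂S| ≥ c for every nonempty proper S. For e = uv, put b_e = 1_u − 1_v.

Let π* = {V_1,…,V_k} be an unknown partition, with k also unknown. Its *boundary* F is the set of edges joining different regions. A partition *refines* π* if each of its parts lies in one region. The target π* may be a ground truth or an optimal solution of some objective.

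### 3.2. Scores from discriminative models

Each edge carries one random score Z_e ∈ [−1,1]. Let μ_e = E[Z_e | Z_f, f ≠ e]. We use two conditions, with 0 < γ ≤ 1 and η ≥ 0:

$$\mu_e\le 0\quad (e\in F),\tag{1}$$

$$\mu_e\ge\gamma\quad(e\notin F),\qquad \mu_e\ge-\eta\quad(e\in F).\tag{2}$$

For independent scores these are conditions on the means. We call the scores *calibrated* if η = 0.

To obtain scores from the edge probabilities of [5], threshold each probability to get a guess Y_e ∈ {0,1}, where 1 means "same". Then subtract the rate at which that guess equals 1 across a boundary.

For example, suppose each guess is independently correct with probability (1+γ)/2. Then Z_e = Y_e − (1−γ)/2 is calibrated. If (1+γ)/2 is only a lower bound on each accuracy, the same scores satisfy (1) and (2) with η = 1/2.

## 4. Balancing the resistances of a graph

The analysis needs coordinates in which the edge directions are spread evenly. Give edge e a resistance r_e, and let R(e) be the effective resistance between its ends. We want every ratio R(e)/r_e to be O(1/c).

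Unit resistances can fail even on highly connected graphs [3]. Suitable resistances are known to exist [4], and repeatedly reweighting an offending edge is a known way to find them [4, 11]. We need the further fact that a polynomial range of resistances suffices.

**Lemma 1.** *Suppose every cut of a graph has at least a > 0 edges, and its resistances sum to Φ. For every ρ > 0 there is a nonempty vertex set S with*

$$|S|\le 1+\frac{2\Phi}{a^2\rho},\qquad R(v,S)\le\rho\ \text{ for every vertex }v,$$

*where R(v,S) is the effective resistance from v to S.*

*Proof.* For nonempty S, let τ(S) be the determinant of the weighted Laplacian with the rows and columns of S removed. The empty determinant is 1. Cramer's rule gives τ(S∪{v})/τ(S) = R(v,S) for v ∉ S.

Choose S to maximize τ(S)ρ^{−|S|}. Then R(v,S) ≤ ρ for every v. If |S| = 1 we are done. Otherwise maximality also gives R(s,S∖{s}) ≥ ρ for each s ∈ S.

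Let f_s be the voltage that equals 1 at s, equals 0 on S∖{s}, and is harmonic elsewhere. View edge e as an interval of length r_e and extend f_s linearly. The functions f_s are nonnegative and sum to 1, so the sets {f_s > 1/2} are disjoint.

For almost every level t ∈ (1/2,1), at least a edges cross that level. Their currents i_e are positive and sum to 1/R(s,S∖{s}) ≤ 1/ρ. By Cauchy-Schwarz, Σ 1/i_e ≥ a²ρ over these edges. The slope of f_s on e is i_e, so integrating over t shows that {f_s > 1/2} has length at least a²ρ/2. The total length is Φ, and the bound follows. ∎

**Lemma 2.** *A c-edge-connected graph with m edges has resistances such that*

$$1\le r_e\le m^2,\qquad R(e)\le \frac{100}{c}\,r_e\quad\text{for every }e.$$

*Proof.* Put p = 100/c. Start with all r_e = 1. While some edge has R(e) > p r_e, double its resistance. Effective resistances never decrease, so at all times

$$R(e)/r_e>p/2\quad\text{whenever }r_e>1.\tag{3}$$

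We show that (3) forces max r_e ≤ m². This also proves that the process stops.

Fix a state of the process, and fix j ≥ 1 such that D = {e : r_e ≥ 2^j} is nonempty. Let Φ_j be the total resistance of the edges outside D.

Split G−D repeatedly along cuts with fewer than c/4 edges until no piece has such a cut. Let N be the number of pieces. If N ≥ 2, counting the edges of G between pieces gives

$$cN/2\le |D|+c(N-1)/4.$$

So in all cases N−1 ≤ 4|D|/c.

Apply Lemma 1 in each piece with a = c/4 and ρ = p2^j/16. The union S of the resulting sets satisfies

$$|S|-1\le 0.04\,p|D|+0.0512\,p\,\Phi_j/2^j .$$

The ratios R(e)/r_e are the diagonal entries of the orthogonal projection of ℝ^E onto the space of vectors (b_e^T f/√r_e)_e, for f ∈ ℝ^V. Requiring f to be constant on S lowers the dimension by |S|−1. The smaller projection is the one for the graph with S identified to a point. In that graph all effective resistances are at most 2ρ, by Rayleigh monotonicity and the triangle inequality. Hence

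$$\frac p2|D|\le\sum_{e\in D}\frac{R(e)}{r_e}\le |S|-1+\frac{2\rho|D|}{2^j}=|S|-1+\frac p8|D|.$$

The last two displays give 2^j|D| ≤ Φ_j/4, and therefore Φ_{j+1} ≤ (5/4)Φ_j.

Now Φ_1 ≤ m. If the largest resistance is 2^J with J ≥ 1, we obtain 2^J ≤ (5/4)^J m. Thus (8/5)^J ≤ m, which implies 2^J ≤ m². ∎

## 5. Stochastic graph partition by soft contraction

The algorithm maintains a positive definite n×n matrix M_t. The squared length of edge e is

$$\Delta_t(e)=b_e^TM_t^{-1}b_e .$$

The resistances of Section 4 are used only in the proof.

```
Soft Contraction
Input:  G = (V,E), scores Z_e, step 0 < θ ≤ 1/2, risk 0 < δ < 1.
Output: a partition of V into atoms.
1. Set M_0 = I. All edges are off.
2. Order the edges uniformly at random as e_1, ..., e_m.
3. For t = 1, ..., m, with e = e_t:
4.     Let λ_t be the largest integer power of 2
           not exceeding 1/Δ_{t-1}(e).
5.     Set M_t = M_{t-1} + θ λ_t Z_e b_e b_e^T.
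6.     Turn on, permanently, each edge f with Δ_t(f) ≤ δ/n.
7. Return the connected components of the edges that are on.
```

Since λ_t b_e b_e^T ≼ M_{t−1}, we have (1−θ)M_{t−1} ≼ M_t ≼ (1+θ)M_{t−1}. So M_t stays positive definite.

Updating the inverse gives O(mn²) arithmetic operations in total. Each λ_t equals 2^j with |j| = O(m). For rational inputs, the matrices and their inverses therefore have polynomial bit length.

The order of the edges is independent of the scores. So the bounds (1) and (2) also hold for the mean of Z_{e_t} given e_t and all earlier steps.

**Theorem 1.** *For any graph and any partition π\*, if the scores satisfy (1), then the atoms refine π\* with probability at least 1−δ.*

*Proof.* Consider the capital

$$X_t=\sum_{i=1}^k 1_{V_i}^TM_t1_{V_i},\qquad X_0=n.$$

It does not change when e_t ∉ F. When e_t ∈ F it changes by 2θλ_tZ_{e_t}, and λ_t is fixed before that score is read. By (1), X_t is a nonnegative supermartingale. Ville's maximal inequality gives max_t X_t < n/δ with probability at least 1−δ.

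Let f ∈ F have an end in V_i. By Cauchy-Schwarz,

$$1=(b_f^T1_{V_i})^2\le\Delta_t(f)\;1_{V_i}^TM_t1_{V_i}\le\Delta_t(f)X_t .$$

On the event above, Δ_t(f) > δ/n for all t and all f ∈ F. No boundary edge is ever turned on. ∎

We now show that nearly all other edges end up inside atoms. Let B be the *false boundary*: the edges outside F whose ends lie in different atoms.

**Theorem 2.** *Let 0 < ε ≤ 1 and Λ = ln(2nm³/δ). Suppose the scores satisfy (2), and G is c-edge-connected with*

$$c\ge 10^{10}\,\frac{\Lambda}{\varepsilon^2\gamma^2}.\tag{4}$$

*Run Soft Contraction with θ = εγ/2048. With probability at least 1−3δ,*

$$|B|\le\Big(\varepsilon+\frac{512\,\eta}{\gamma}\Big)|F|.$$

*In particular, if (1) also holds and η = 0, then with probability at least 1−4δ the atoms refine π\* and have at most (1+ε)|F| boundary edges.*

*Proof.* We measure the volume of the embedding above a shrinking length scale, in the spirit of the moving barriers of [6]. Each long edge inside a region reduces this volume on average. Shrinking the scale increases it, but Lemma 2 shows that the edges pay for the increase. Since the volume is bounded below, few edges can stay long.

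We use only the first T = ⌈m/4⌉ steps. Note that (4) implies m ≥ n and m ≥ c.

*Step 1: coordinates.* Every M_t fixes the constant vector, so we work on its orthogonal complement. Take the resistances of Lemma 2 and set

$$L=\sum_e \frac{b_eb_e^T}{r_e},\qquad v_e=\frac{L^{-1/2}b_e}{\sqrt{R(e)}},\qquad K_t=L^{1/2}M_t^{-1}L^{1/2}.$$

The v_e are unit vectors, and Σ_e (R(e)/r_e) v_e v_e^T = I. Using Lemma 2 and R(e) ≤ r_e, we get

$$\sum_e v_ev_e^T\succeq\frac c{100}I,\qquad v_e^TK_tv_e=\frac{\Delta_t(e)}{R(e)}\ge\frac{\Delta_t(e)}{m^2}.\tag{5}$$

Put θ_t = θλ_tΔ_{t−1}(e_t), which lies in (θ/2, θ]. With v = v_{e_t}, the Sherman-Morrison formula gives

$$K_t=K_{t-1}-\omega_t\frac{K_{t-1}vv^TK_{t-1}}{v^TK_{t-1}v},\qquad \omega_t=\frac{\theta_tZ_{e_t}}{1+\theta_tZ_{e_t}}.$$

We have ω_t ≥ θ_tZ_{e_t} − 2θ_t² and θ ≤ γ/4. Therefore

$$\mathbb E[\omega_t\mid \text{past},e_t]\ge\begin{cases}\theta\gamma/4,& e_t\notin F,\\ -\theta(\eta+2\theta),& e_t\in F.\end{cases}\tag{6}$$

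*Step 2: the volume.* Define

$$\kappa=2\Lambda/T,\qquad \sigma_t=2m\,e^{-\kappa t},\qquad \Psi_t=\det(I+K_t/\sigma_t).$$

Always Ψ_t ≥ 1. Since tr K_0 = tr L ≤ 2m, we have ln Ψ_0 ≤ 1.

Let h_t(x) = x/(σ_t+x), and put

$$d_t=\operatorname{tr}h_t(K_{t-1}),\qquad a_t(e)=\frac{v_e^TK_{t-1}h_t(K_{t-1})v_e}{v_e^TK_{t-1}v_e}\in[0,1].$$

The function x h_t(x) is convex and h_t is concave. Two applications of Jensen's inequality to the spectral measure of K_{t−1} at v_e give

$$a_t(e)\ \ge\ h_t(v_e^TK_{t-1}v_e)\ \ge\ v_e^Th_t(K_{t-1})v_e.\tag{7}$$

The derivative of ln det(I+K/σ) with respect to ln(1/σ) is tr K(σI+K)^{−1}, which grows as σ falls. So lowering the scale from σ_{t−1} to σ_t multiplies the determinant by at most exp(κd_t). The rank-one update then multiplies it by exactly 1−ω_ta_t(e_t). Thus

$$\Psi_t\le\Psi_{t-1}\exp(\kappa d_t)\big(1-\omega_ta_t(e_t)\big).$$

Let U_t be the set of edges unread before step t, and let A_t be the sum of a_t(e) over e ∈ U_t∖F. Given the past, e_t is uniform on U_t, and m/2 ≤ |U_t| ≤ m. By (6), E[Ψ_t | past] ≤ Ψ_{t−1}exp(g_t), where

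$$g_t=\kappa d_t-\frac{\theta\gamma}{4m}A_t+\frac{2\theta(\eta+2\theta)}m|F|.$$

The quantity g_t is determined before step t, so Ψ_t exp(−g_1−…−g_t) is a supermartingale. Markov's inequality and Ψ_T ≥ 1 give −Σ_{t≤T} g_t ≤ 1+ln(1/δ) ≤ Λ with probability at least 1−δ.

Write bars for averages over 1 ≤ t ≤ T. Since T ≥ m/4, this inequality yields

$$\bar A\le\frac{32\Lambda}{\theta\gamma}\,\bar d+\frac{8(\eta+2\theta)}{\gamma}|F|+\frac{16\Lambda}{\theta\gamma}.\tag{8}$$

*Step 3: the unread edges are representative.* Generate the random order by independent uniform times in [0,1]. Let U be the set of edges with time above 1/2. Put ξ = Λ/c. We claim that with probability at least 1−2δ all of the following hold:

- (i) U ⊂ U_t for all t ≤ T.
- (ii) Σ_{e∈U} v_e v_e^T ≽ (c/400) I.
- (iii) |(∂S∖F) ∩ U| ≥ |∂S∖F|/4 − ξ|∂S| for every S ⊂ V.

By Hoeffding's inequality, (i) fails with probability at most exp(−m/8) ≤ δ/2.

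For (ii) we use the matrix Chernoff bound [24]. Consider a sum of independent positive semidefinite matrices of norm at most 1 and dimension at most n, whose mean has least eigenvalue μ. The least eigenvalue of the sum falls below μ/2 with probability at most n exp(−μ/8). By (5), here μ ≥ c/200. So (ii) fails with probability at most n exp(−c/1600) ≤ δ/2.

For (iii), a Binomial(j,1/2) variable X has E exp(−X) ≤ exp(−j/4). Hence Pr(X < j/4−u) ≤ exp(−u), and a given cut violates (iii) with probability at most exp(−ξ|∂S|). For each integer i ≥ 1, a c-edge-connected graph has at most n^{2i} cuts of size at most ic [17]. The total failure probability is at most

$$\sum_{i\ge1}n^{2i+2}e^{-i\Lambda}\le\sum_{i\ge1}(\delta/2)^i\le\delta.$$

This proves the claim.

*Step 4: counting the false boundary.* Assume (8) and (i)–(iii). Sum (7) over U∖F and use (ii). Each omitted edge of F contributes at most 1 to the right side of (7), so

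$$A_t\ge\frac c{400}\,d_t-|F|.$$

Put ζ = 12800Λ/(θγc). By (4), ζ ≤ ε/300, and also ξ ≤ ζ/12800. Substituting in (8) gives

$$\bar A\le\zeta(\bar A+|F|)+\frac{8(\eta+2\theta)}\gamma|F|+\frac{\zeta c}{800}.$$

Since ζ ≤ 1/2,

$$\bar A\le2\zeta|F|+\frac{16(\eta+2\theta)}\gamma|F|+\frac{\zeta c}{400}.\tag{9}$$

An edge e ∈ B is never turned on. By (5), it has v_e^T K_{t−1} v_e > δ/(nm²) for all t. For t ≥ T/2 we have σ_t ≤ δ/(nm²), so (7) gives a_t(e) ≥ 1/2. Therefore Ā ≥ |B∩U|/4.

Summing (iii) over the atoms gives |B∩U| ≥ |B|/4 − ξ(|B|+|F|). Since 4ξ ≤ 1/2, we obtain |B| ≤ 32Ā + 8ξ|F|. With (9),

$$|B|\le\Big(64\zeta+8\xi+\frac{512(\eta+2\theta)}\gamma\Big)|F|+0.08\,\zeta c.\tag{10}$$

If F is empty, then B is the whole boundary of the atoms and (10) gives |B| < c. So B is empty.

Otherwise |F| ≥ c. Since 1024θ/γ = ε/2, (10) gives

$$|B|\le\Big(65\zeta+\frac\varepsilon2+\frac{512\eta}\gamma\Big)|F|\le\Big(\varepsilon+\frac{512\eta}\gamma\Big)|F|.$$

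The last assertion of the theorem follows by adding Theorem 1. ∎

## 6. Applications and performance analysis

### 6.1. Optimization and sampling

A segmentation W consists of connected regions V_i, each with a generative model φ_i. Consider a negative log posterior of the form

$$H(W)=\sum_i\Big(a(\varphi_i)+\sum_{v\in V_i}D_v(\varphi_i)\Big)+\sum_{e\text{ between regions}}\beta_e ,$$

where 0 ≤ a(φ) ≤ α and 0 ≤ β_e ≤ β. The data costs D_v are arbitrary. The model family may mix several types and may be infinite. We assume only that the best model for a given vertex set can be computed in polynomial time.

**Corollary 1.** *Assume (1), (2) with η = 0, and (4). With probability at least 1−4δ, the following can be done in polynomial time.*

*(a) If π\* is the partition of a segmentation W\*, find Ŵ with H(Ŵ) ≤ H(W\*) + ε(α+β)|F|.*

*(b) If π\* is the partition of an optimal solution, find a (1+ε)-approximation for multiway cut, multicut, minimum bisection, two-way normalized cut, or Potts labeling with nonnegative data costs. Here all edges have equal weight.*

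*Proof.* Work on the event in the last assertion of Theorem 2.

(a) Fit the best model to each atom. This is at least as good as giving each atom the model of its region in W\*. That assignment has the same data cost as W\* and adds at most β|B| in boundary cost. A connected region split into j atoms contains at least j−1 edges of B. So the added model cost is at most α|B|.

(b) Potts labeling is case (a) with α = 0 and β_e = β. For multiway cut and multicut, delete all edges between atoms.

For bisection, some union of atoms has exactly n/2 vertices, and a subset-sum table finds one. Every union of atoms cuts at most (1+ε)|F| edges.

The normalized cut [22] of S is |∂S|(1/vol(S) + 1/vol(V∖S)), where vol is the sum of degrees. Find one union of atoms for each attainable volume strictly between 0 and 2m, and return the best. The optimal volume is among those tried. ∎

Connectivity alone does not make these problems easier. Any connected instance reaches (4) by replicating its edges and scaling its data costs.

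If we know only that each independent guess has accuracy at least (1+γ)/2, then η = 1/2. The same proof gives the constant ratio 1+ε+256/γ in (b).

The atoms are also safe for posterior sampling on every graph.

**Corollary 2.** *Let the true partition be random. Suppose the scores are part of the observed data and satisfy (1) conditionally on that partition. Then the posterior mass of the partitions that split an atom has expectation at most δ.*

*Proof.* The atoms are a function of the data and the independent random order. Given these, the true partition has the posterior distribution. So the expectation equals the probability that the true partition splits an atom, which Theorem 1 bounds by δ. ∎

Thus restricting Swendsen-Wang Cuts to these atoms changes its target by at most δ in expected total variation.

For an image, join all pixels within ℓ∞ distance r, where r is less than both side lengths. Every cut splits some (r+1)×(r+1) block, which is a clique, so c ≥ r²+2r. For fixed ε and γ and δ = 1/n, a radius r = O(√log n) satisfies (4). Theorem 2 does not cover the four-neighbor lattice. Its constant has not been optimized and is far too large to guide practice.

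### 6.2. Limits of weak edge information

**Theorem 3.** *Fix a rational γ ∈ (0,1/4]. Let Z_e = Y_e − 1/2, where the Y_e are independent bits with mean 1/2 on F and 1/2+γ off F. Consider graphs with edge connectivity at least ln m/(40γ²).*

*(a) No procedure, however slow, returns with probability at least 2/3 a refinement of π\* with at most 2|F| boundary edges for all these graphs and all π\*.*

*(b) There is an absolute ε₀ > 0 such that, unless NP ⊆ BPP, no polynomial-time algorithm approximates three-terminal multiway cut on these graphs within 1+ε₀ with probability at least 2/3 whenever π\* is an optimal solution.*

*Proof.* Let s be a large integer and c = ⌊ln s/(6γ²)⌋. A *cable* is a path of s³ links, each made of c parallel edges. A connected graph built from at most s cables has m ≤ cs⁴ ≤ s⁵ edges. Its connectivity is at least c ≥ ln m/(40γ²).

Let P_0 be the law of the scores when no edge is cut. Now fix some of the cables, and in each of them cut one independent, uniformly chosen link. Call the resulting law P_1.

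Under P_0, the likelihood ratio for one specified link has second moment (1−4γ²)^{−c} ≤ s. Distinct links have independent ratios of mean 1. So the ratio for one cable has second moment at most 1+s^{−2}, and

$$\mathbb E_{P_0}\big(dP_1/dP_0\big)^2\le(1+s^{-2})^s\le e^{1/s}.$$

Hence the total variation distance between P_0 and P_1 tends to 0.

(a) Take a single cable. Under P_0 the procedure must return the one-part partition with probability at least 2/3. Under P_1 it may do so with probability at most 1/3. This is impossible for large s.

(b) For some ε₀ > 0, approximating unweighted three-terminal cut within 1+ε₀ is NP-hard [13]. We may assume that the instance is connected. Let it have s edges, and replace each edge by a cable. The optimum is multiplied by c. Any solution of the new instance restricts to a solution of the old one with at most 1/c times its cost.

Fix an optimum of the old instance, and cut a random link in the cable of each of its cut edges. Every outcome is optimal for the new instance. So the assumed algorithm succeeds with probability at least 2/3 under P_1, and at least 2/3−o(1) under P_0. We can sample P_0 without knowing any solution. This gives a randomized (1+ε₀)-approximation for the old instance. ∎

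For fixed ε and γ, Theorems 2 and 3 therefore determine the required connectivity up to a constant factor.

We do not prove that the factor 1/ε² in (4) is necessary, but it meets a known barrier. On the complete graph with fixed γ, Theorem 2 permits ε of order √(log n/n). If all regions have the same size, it places most within-region pairs inside atoms once that size exceeds a constant times √(n log n). A smaller exponent of 1/ε would reach regions of size n^{1/2−Ω(1)}, where recovering a planted partition is conjectured to be computationally hard [10].
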